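# The Bandwidth–Antenna Tradeoff of Blind Federated Edge Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider federated edge learning (FEEL) in which $M$ devices without channel state information send $d$-dimensional updates over a Rayleigh fading multiple access channel to a parameter server (PS) with $K$ antennas. The standard analog scheme spends $d/2$ channel uses, and its mean squared error decays as $1/K$. We ask how fast the error can decay with fewer channel uses, and answer this for arbitrary encoders and decoders when there are sufficiently many devices. With $n$ channel uses and coherence length $T$, the $1/K$ law is achievable if and only if $nT\ge d$. Thus $\lceil\sqrt d\rceil$ channel uses suffice when they fit in one coherence block. Below the threshold, the optimal error is $K^{-\beta+o(1)}$ for an explicit function $\beta$ of $nT/d$, and $\beta$ is always less than $1/2$. This exponent is attained by a chain of digital counters of decreasing sizes with analog signals superposed on them. The matching converse holds even with unlimited transmit power.

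## I. Introduction

In federated learning, devices train a common model by repeatedly sending local updates to a PS, which needs only their average. A wireless multiple access channel (MAC) can form this average over the air, provided that the signals arrive aligned. Alignment ordinarily requires channel state information at the transmitters (CSIT).

Amiri, Duman, Gündüz, Kulkarni and Poor [1] showed that receive antennas can replace CSIT. Their devices transmit uncoded, and the PS correlates its observations with an estimate of the sum of the channel vectors. The resulting error is proportional to $1/K$. Each channel use carries two model coordinates, so the bandwidth grows linearly with the model. Bandwidth reduction is left for future work in [1, Remark 3].

Correlation with the sum channel has since been studied for analog [2] and digital [3], [4] transmission. Another line of work recovers sums from received energies [5], [6], and is unified in [7]. These schemes carry at most two coordinates per channel use, unless the updates are first compressed by vector quantization [4] or sparsification [8], [9]. Bandwidth expansion with one-sided channel knowledge is treated in [10]. For the aligned Gaussian MAC, minimax bounds are given in [11], and limits of continuous encoders in [12]. To our knowledge, the best decay in $K$ at a given bandwidth has not been determined.

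In this paper, we ask how much bandwidth the $1/K$ law requires, and what replaces it when that bandwidth is unavailable. The answer depends on $D=nT$, the real dimension of the received covariance matrix. The $1/K$ law holds exactly when $D\ge d$. When $D<d$, the optimal error is $K^{-\beta+o(1)}$, where

$$
\beta=\frac{u}{1+u},\qquad u=\sum_{i=1}^{\infty}2^{-i-1}\min\Big\{i,\frac{D}{d-D}\Big\}. \tag{1}
$$

Counting dimensions would suggest the exponent $D/d$, since the PS resolves each of $D$ numbers into about $\sqrt K$ levels. The true exponent is strictly smaller. It falls from $1$ to less than $1/2$ as soon as one dimension is missing.

Several ingredients have precedents. The fact that $T$ symbols offer about $T^2$ covariance dimensions underlies the activity detection results of [13]. Our schemes use random rotation [14], type-based access [15], analog signals resolved with side information [16], and generic integer combinations as in real interference alignment [17]. The converse uses leverage score reweighting [18] and, in the spirit of Halász [19], sums of frequencies at which a characteristic function is large. The main new steps are the chain construction and a lattice inequality showing that no encoder improves on its exponent.

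*Notations:* We let $[i]=\{1,\dots,i\}$ and $\mathrm i=\sqrt{-1}$. The Euclidean or Frobenius norm is $\|\cdot\|$, the $\ell_1$ or $L^1$ norm is $\|\cdot\|_1$, and $^*$ denotes the adjoint. Logarithms are natural. Positive constants $c,C$ may change between lines. They may depend on the fixed system parameters, but never on $M$ or $K$.

## II. System Model

We consider one global iteration. Device $m\in[M]$ holds an update $v_m\in\mathbb R^d$, and the PS wants $\bar v=\frac1M\sum_m v_m$. The uplink consists of $L$ coherence blocks of $T$ symbols, and we set

$$n=LT,\qquad D=LT^2=nT.$$

Device $m$ sends $x_m=(x_{m,1},\dots,x_{m,L})\in\mathbb C^n$. In block $l$, antenna $k$ receives

$$
y_{l,k}=\sum_{m=1}^M h_{m,l,k}\,x_{m,l}+z_{l,k}\in\mathbb C^T. \tag{2}
$$

The gains $h_{m,l,k}\sim\mathcal{CN}(0,1)$ and the noises $z_{l,k}\sim\mathcal{CN}(0,\sigma^2I)$, $\sigma>0$, are independent and unknown to all parties.

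Let $\mathbb H$ be the $D$-dimensional real space of block diagonal Hermitian matrices with $L$ blocks of size $T$. For $x\in\mathbb C^n$, let $\Psi(x)\in\mathbb H$ be the block diagonal part of $xx^*$. Given the inputs, the vectors $y_k=(y_{1,k},\dots,y_{L,k})$ are independent with law $\mathcal{CN}(0,\Sigma)$, where

$$
\Sigma=\sigma^2I+\sum_{m=1}^M\Psi(x_m). \tag{3}
$$

We write $\hat\Sigma=\frac1K\sum_k\Psi(y_k)$. It is unbiased for $\Sigma$, and by the Gaussian fourth moment formula its $l$-th block satisfies

$$
\mathbb E\big[\|\hat\Sigma_l-\Sigma_l\|^2\mid\Sigma\big]=(\operatorname{tr}\Sigma_l)^2/K. \tag{4}
$$

A *scheme* consists of measurable encoders $x_m(v_m,U)$ and a decoder $\hat v(y_1,\dots,y_K,U)$. Here $U$ is shared randomness, independent of the updates and the channel; private randomness is a special case. The scheme may depend on $M$ and $K$. We require $\mathbb E\|x_m\|^2\le nP$ whenever $\|v_m\|\le1$, where $P>0$. The minimax aggregation error is

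$$
\mathcal E(M,K)=\inf_{\text{schemes}}\ \sup_{\|v_1\|,\dots,\|v_M\|\le1}\mathbb E\|\hat v-\bar v\|^2. \tag{5}
$$

**Remark 1.** Pilots count as channel uses. A pilot symbol common to all devices gives the PS the noisy sum-channel estimate of [1], with Gaussian estimation error. The scheme of [1] is therefore included, and its version with independent subchannels corresponds to $T=2$. Its beamformer reads only the pilot row of each block of $\hat\Sigma$.

## III. Bandwidth-Limited FEEL without CSIT

We first give an unbiased scheme with explicit constants. We then give the scheme that attains the optimal exponent below the threshold.

### A. Covariance Modulation

Let $T\ge2$ and $d\le L(T^2-1)$. Pad $v_m$ with zeros and split it into segments $v_{m,l}\in\mathbb R^{T^2-1}$. Let $\mathcal U$ be a shared, uniformly random linear isometry from $\mathbb R^{T^2-1}$ onto the traceless Hermitian $T\times T$ matrices.

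For each block, device $m$ computes $\nu_{m,l}=-\lambda_{\min}(\mathcal Uv_{m,l})\ge0$ and a spectral decomposition $\mathcal Uv_{m,l}+\nu_{m,l}I=\sum_i\lambda_io_io_i^*$. With independent uniform signs and a scaling factor $\alpha>0$, it sends

$$x_{m,l}=\alpha\sum_{i=1}^T\pm\sqrt{\lambda_i}\,o_i .$$

Consequently,

$$
\mathbb E[x_{m,l}x_{m,l}^*\mid\mathcal U]=\alpha^2(\mathcal Uv_{m,l}+\nu_{m,l}I),\qquad \|x_{m,l}\|^2=\alpha^2T\nu_{m,l}. \tag{6}
$$

The PS estimates the $l$-th segment of $\bar v$ by

$$
\hat v_l=\frac{\mathcal U^*\hat\Sigma_l}{\alpha^2M}. \tag{7}
$$

Since $\mathcal U^*I=0$, the PS needs neither the shifts $\nu_{m,l}$ nor the noise variance. Each device supplies only a rank-one approximation of its matrix, but the approximation errors average out across devices.

### B. Chained Counters

Fix $w_1,\dots,w_{\max\{d,D\}}\in\mathbb C^n$ with $\|w_j\|^2\le nP/2$, such that any $D$ of the matrices $E_j=\Psi(w_j)$ are linearly independent. A generic choice works: the image of $\Psi$ spans $\mathbb H$, so each relevant determinant is a nonzero real polynomial.

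Put $p_{m,j}=(1+v_{m,j})/2\in[0,1]$, where $j$ now indexes coordinates, and $p_j=\frac1M\sum_mp_{m,j}$. A shared random permutation assigns devices to disjoint teams. Unassigned devices are silent. A team of $N$ devices serves one coordinate $j$ along one direction $E=\Psi(w)$, in one of two ways.

- In an *analog team* with gain $\mu\le1$, member $m$ sends $\sqrt{\mu p_{m,j}/N}\,w$. The team adds $\mu b_jE$ to $\Sigma$, where $b_j$ is its average of $p_{m,j}$.
- In a *counter* with gain $t\le2$, member $m$ sends $\sqrt{t/N}\,w$ with probability $p_{m,j}$ and is otherwise silent. The team adds $tf_jE$, where $f_j\in\{0,1/N,\dots,1\}$ is the fraction that transmit.

Both $b_j$ and $f_j$ approximate $p_j$ to within about $N^{-1/2}$. Since $f_j$ is discrete, it can be decoded exactly and subtracted.

If $d\le D$, we use one analog team per coordinate, with direction $E_j$, gain $1$ and size $\lfloor M/d\rfloor$.

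If $d>D$, define

$$q=d-D,\qquad \kappa=\lceil D/q\rceil,\qquad D'=D-(\kappa-1)q\in[q].$$

Summing the series in (1) gives $u=1-2^{-\kappa}(\kappa+1-D/q)\in(0,1)$. Let $s=1/u$ and $\gamma_i=s-2^i(s-1)$ for $0\le i<\kappa$. Substitution shows that

$$
\gamma_0=1,\qquad 2\gamma_i=s+\gamma_{i+1}\quad(i<\kappa-1),\qquad 2\gamma_{\kappa-1}=sD'/q. \tag{8}
$$

In particular, the $\gamma_i$ are decreasing and positive. For large $K$, set

$$\rho=K^{\beta/2},\qquad \ell=\log K,\qquad \mu=\rho^{-s}\ell^{-2},\qquad N_i=\lceil\rho^{2\gamma_i}\rceil,$$

so that $\sqrt K=\rho^{1+s}$.

For $0\le i<\kappa$, each coordinate $j$ with $iq<j\le(i+1)q$ receives a counter of size $N_i$ along $E_j$. We call these the counters of *level* $i$. Their gains $t_j$ equal $1$, except at the last level, where $t_j\in[1,2]$ is given by Lemma 1 in Appendix B. In addition, for each $j\in[D]$, coordinate $j+q$ receives an analog team of size $N_0$ and gain $\mu$ along $E_j$. There are at most $2d$ teams, so $M\ge4dK^\beta$ devices suffice. The resulting covariance is

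$$
\Sigma=\sigma^2I+\sum_{j=1}^{\kappa q}t_jf_jE_j+\mu\sum_{j=1}^{D}b_{j+q}E_j. \tag{9}
$$

The PS decodes the last level first. A decoded value $f_{j+q}$ is a rough estimate of $b_{j+q}$, and it cancels just enough of the analog term to reveal the finer counter $f_j$. When all counters are known, the PS subtracts them and reads the analog terms. It estimates $p_j$ by $f_j$ for $j\le q$, and by its reading of $b_j$ for $j>q$.

## IV. Error Analysis

### A. Covariance Modulation

**Theorem 1.** *Let $T\ge2$ and $d\le L(T^2-1)$. For all updates, the estimate (7) is unbiased, $\mathbb E\|x_m\|^2\le\alpha^2\sqrt{6n}\,\|v_m\|$, and*

$$
\mathbb E\|\hat v-\bar v\|^2\le 6T\Big(\frac2K+\frac1M\Big)\frac1M\sum_{m=1}^M\|v_m\|^2+\frac{2D\sigma^4}{\alpha^4M^2K}. \tag{10}
$$

*In particular, the choice $\alpha^2=P\sqrt{n/6}$ gives*

$$\mathcal E(M,K)\le\frac{6T}{M}+\frac{12T}{K}\Big(1+\frac{\sigma^4}{M^2P^2}\Big).$$

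*Proof.* See Appendix A. ∎

**Remark 2.** The convergence proof in [1] uses the aggregation step only through its conditional unbiasedness and its mean squared error [1, Lemmas 1 and 3]. With fresh randomness in each iteration, (10) can be substituted for the error bound there. Theorem 1 does not use independence between blocks, so a long coherence block may also be divided into shorter ones.

### B. Optimal Antenna Exponent

**Theorem 2.** *Fix $d,L,T,P,\sigma$, and let $K\ge2$.*

*(a) If $D\ge d$, then for all $M$,*

$$
\frac cK-\frac1M\le\mathcal E(M,K)\le C\Big(\frac1K+\frac1M\Big). \tag{11}
$$

*(b) If $D<d$, let $\beta$ be as in (1). For every $\eta>0$ there is $c_\eta>0$ such that*

$$
c_\eta K^{-\beta-\eta}-\frac1M\le\mathcal E(M,K)\le CK^{-\beta}\log^6K. \tag{12}
$$

*The lower bound in (12) holds for all $M$, and the upper bound for $M\ge4dK^\beta$.*

*The constants in both lower bounds are independent of $P$ and $\sigma$.*

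*Proof.* See Appendices B and C. ∎

**Corollary 1.** *Let $K\to\infty$. If $M\ge C_0K$ for a sufficiently large constant $C_0$, then $\mathcal E=\Theta(1/K)$ if and only if $nT\ge d$. If $nT<d$ and $K=O(M^2)$, then $\mathcal E=K^{-\beta+o(1)}$.*

*Proof.* Since $u<1$, we have $\beta<1/2$. Hence $K=O(M^2)$ makes the term $1/M$ in (12) negligible for small $\eta$, and ensures $M\ge4dK^\beta$ for large $K$. This gives the second statement. Together with (11), it gives the first. ∎

**Remark 3.** Two cases of (1) have simple forms:

$$\beta=\frac{D}{2d-D}\quad\text{if }d\ge2D,\qquad\qquad \beta=\frac{2^D-1}{2^{D+1}-1}\quad\text{if }d=D+1.$$

The scheme uses one level of counters in the first case and $D$ levels in the second.

## V. Numerical Examples

Table I evaluates the optimal exponent. It depends on the system only through $nT/d$.

**Table I.** Optimal antenna exponent.

| $nT/d$ | 1/4 | 1/2 | 3/5 | 2/3 | 3/4 | 9/10 | $\ge1$ |
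|---|---|---|---|---|---|---|---|
| Exponent | 1/7 | 1/3 | 5/13 | 3/7 | 7/15 | 511/1023 | 1 |

To illustrate the chain, take $d=3$, $n=2$ and $T=1$, and ignore logarithms and constants. The PS observes

$$f_1+\rho^{-4/3}b_2\qquad\text{and}\qquad f_2+\rho^{-4/3}b_3$$

to precision $K^{-1/2}=\rho^{-7/3}$. The counters have sizes $\rho^2$ and $\rho^{4/3}$. The second observation reveals $f_2$, which predicts $b_2$ to within $\rho^{-2/3}$. This reduces the interference in the first observation to $\rho^{-2}$ and reveals $f_1$. All three coordinates are then known to within $1/\rho$, so the squared error is $K^{-3/7}$.

The CIFAR-10 network of [1] has $d=307498$ parameters and takes $153749$ data symbols there. Covariance modulation takes $19296$ symbols for $T=16$, $4864$ for $T=64$, and $555$ for $T=555$, with no pilots. The price is the factor $T$ in (10): that bound is small only when $M$ and $K$ are both large compared with $T$.

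## VI. Conclusions

We have determined the rate at which receive antennas reduce the error of blind aggregation, at every bandwidth. The $1/K$ law survives down to $d/T$ channel uses. Below this point the optimal exponent is given by (1), and additional transmit power does not improve it.

The constants in Theorem 2 depend on the dimension, and its bounds below the threshold match only up to a factor $K^{o(1)}$. We have not determined the optimal error with few devices, $M\ll K^\beta$, or with feedback within an iteration.

## Appendix A: Proof of Theorem 1

Unbiasedness follows from (3), (6) and $\mathcal U^*I=0$. Fix a block and condition on $\mathcal U$. The error in that block is the image under $\mathcal U^*/(\alpha^2M)$ of

$$(\hat\Sigma_l-\Sigma_l)+(\Sigma_l-\mathbb E[\Sigma_l\mid\mathcal U]).$$

The two terms are uncorrelated. The second is a sum of independent centered matrices, with mean squared norm at most $\sum_m\|x_{m,l}\|^4$. For the first, we use (4) and $(\operatorname{tr}\Sigma_l)^2\le2M\sum_m\|x_{m,l}\|^4+2T^2\sigma^4$. Since $\mathcal U^*$ is a contraction, the mean squared error of the block is at most

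$$
\frac1{\alpha^4M^2}\Big[\Big(\frac{2M}K+1\Big)\sum_m\mathbb E\|x_{m,l}\|^4+\frac{2T^2\sigma^4}K\Big]. \tag{13}
$$

Let $W$ be a standard Gaussian vector in the real space of Hermitian $T\times T$ matrices, and let $W_0$ be its traceless part. Unit vectors $o,o'\in\mathbb C^T$ satisfy $\|oo^*-o'o'^*\|^2\le2\|o-o'\|^2$. The Sudakov–Fernique inequality therefore gives

$$0\le\mathbb E\lambda_{\max}(W_0)=\mathbb E\lambda_{\max}(W)\le\sqrt2\cdot\sqrt{2T}.$$

The Gaussian Poincaré inequality gives $\operatorname{Var}\lambda_{\max}(W_0)\le1$. The direction of $W_0$ is uniform and independent of its norm, and $\mathbb E\|W_0\|^2=T^2-1$. Thus, for $T\ge2$,

$$\mathbb E\nu_{m,l}^2\le\frac{4T+1}{T^2-1}\|v_{m,l}\|^2\le\frac6T\|v_{m,l}\|^2.$$

By (6), $\mathbb E\|x_{m,l}\|^4\le6T\alpha^4\|v_{m,l}\|^2$. Summing (13) over the blocks proves (10). By the Cauchy–Schwarz inequality,

$$\mathbb E\|x_m\|^2\le\alpha^2\sqrt{6T}\sum_l\|v_{m,l}\|\le\alpha^2\sqrt{6n}\,\|v_m\|.\qquad∎$$

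## Appendix B: Proof of the Upper Bounds in Theorem 2

The zero estimate shows that $\mathcal E\le1$, so we may assume that $M\ge d$ and that $K$ is large.

For $d\le D$, the PS reads the coefficients of $\hat\Sigma-\sigma^2I$ in the basis $E_1,\dots,E_D$. We have $\operatorname{tr}\Sigma\le C$ and $\mathbb E(b_j-p_j)^2\le1/\lfloor M/d\rfloor$. Hence (4) gives the upper bound in (11).

For $d>D$, we first choose the gains of the last level.

**Lemma 1.** *Fix $\bar E_1,\dots,\bar E_q\in\mathbb R^{D'}$, $q\ge D'$, any $D'$ of which are linearly independent. For every integer $N\ge1$ there is $t\in[1,2]^q$ such that*

$$\Big\|\sum_jz_jt_j\bar E_j\Big\|\ge\Delta:=\frac{c\,N^{1-q/D'}}{\log(2N)}$$

*for all nonzero $z\in\{-N,\dots,N\}^q$, with $c$ independent of $N$.*

*Proof.* If $z$ has at most $D'$ nonzero entries, the norm is bounded below by a constant for every $t$. This suffices because $q\ge D'$.

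Otherwise, draw $t$ uniformly and choose a set $J$ of $D'$ nonzero entries of $z$. Conditioning on the gains outside $J$, we see that the norm is less than $\Delta$ with probability at most $C\Delta^{D'}/\prod_{j\in J}|z_j|$. The sum of these probabilities over $J$ and $z$ is at most $C\Delta^{D'}N^{q-D'}\log^{D'}(2N)$. This is less than $1$ for small $c$. ∎

We apply the lemma with $N=N_{\kappa-1}$ to the last-level directions, projected onto the orthogonal complement of $E_1,\dots,E_{(\kappa-1)q}$. This complement has dimension $D'$, and the independence hypothesis follows from the choice of the $E_j$.

Consider the event that, for all teams,

$$
|f_j-p_j|\le\ell\rho^{-\gamma_i}\ \text{ at level }i,\qquad |b_j-p_j|\le\ell/\rho,\qquad \|\hat\Sigma-\Sigma\|\le\ell\rho^{-1-s}. \tag{14}
$$

Its complement has probability at most $Ce^{-c\ell^2}\le C/K$. For the first two conditions, this follows from Hoeffding's inequality [20], applied to the sampling without replacement and then to the counter bits. For the third, it follows from Bernstein's inequality, since $\|\Sigma\|\le C$ and each entry of $\hat\Sigma$ is an average of $K$ conditionally independent sub-exponential variables. Assume (14).

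*Last level.* Project $\hat\Sigma-\sigma^2I$ onto the complement above. By (9), the result is within $C\mu$ of the projected contribution of the last-level counters. By Lemma 1 and (8), distinct values of these counters give contributions at distance at least

$$cN_{\kappa-1}^{-q/D'}/\ell\ge c\rho^{-s}/\ell=c\ell\mu .$$

For large $K$, nearest-point decoding therefore recovers them exactly.

*Other levels.* Subtract the last-level counters from $\hat\Sigma-\sigma^2I$, and expand the result in the basis $E_1,\dots,E_D$. The coefficients are

$$
r_j=f_j\mathbf 1\{j\le(\kappa-1)q\}+\mu b_{j+q}+O(\ell\rho^{-1-s}). \tag{15}
$$

Suppose that level $i+1$ has been decoded, and let $j$ be at level $i$. By (14), (8) and $s>1$,

$$|r_j-\mu f_{j+q}-f_j|\le2\mu\ell\rho^{-\gamma_{i+1}}+C\ell\rho^{-1-s}=\frac{2\rho^{-2\gamma_i}}{\ell}+C\ell\rho^{-1-s}=o(1/N_i).$$

Rounding to a multiple of $1/N_i$ recovers $f_j$. By induction, all counters are recovered.

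*Estimate.* For $j\le q$ we have $|f_j-p_j|\le\ell/\rho$. For $j>q$, equation (15) determines $b_j$, and hence $p_j$, to within $C\ell^3/\rho$. The PS clips its estimates $\hat p_j$ to $[0,1]$ and outputs $\hat v_j=2\hat p_j-1$. The mean squared error is at most $C\ell^6\rho^{-2}+C/K$, which proves the upper bound in (12). ∎

## Appendix C: Proof of the Lower Bounds in Theorem 2

From here on, constants depend only on $d,L,T$, and on $\eta$ once it is introduced. The power constraint is not used. We now set

$$\varepsilon^2=3\big(\mathcal E(M,K)+1/M\big),\qquad \rho=\frac1{2\pi\varepsilon},\qquad R=128d\sqrt K,$$

and our goal is to bound $\rho$ in terms of $R$.

Fix a smooth probability density $\chi$ with compact support in $(\frac1{4d},\frac1{2d})^d$. For $p$ in this cube, let $p_0=1-\sum_{j=1}^dp_j$. Given $p$, let the labels $J_m\in\{0,\dots,d\}$ be independent with law $(p_0,\dots,p_d)$. Let $Z$ be an independent vector with a fixed smooth density $g$ supported in the unit ball of $\mathbb R^D\cong\mathbb H$.

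The first lemma replaces the fading channel by an adder channel with bounded range.

**Lemma 2.** *There are a set $\mathcal W\subseteq[M]$ and vectors $a_{m,j}\in\mathbb R^D$, for $m\in\mathcal W$ and $0\le j\le d$, with $a_{m,0}=0$ and $\sum_{m,j}\|a_{m,j}\|\le dn$, such that the following holds. Let $f_p$ be the density, given $p$, of*

$$Y=\sum_{m\in\mathcal W}a_{m,J_m}+Z/R.$$

*For every $\omega\in\mathbb R^d$ with $\|\omega\|\le\rho$, there is a monomial $Q$ in $p_0,\dots,p_d$, of degree at most $C$, for which*

$$
F(y)=\int\chi(p)Q(p)e^{-2\pi\mathrm i\,\omega\cdot p}f_p(y)\,dp\qquad\text{satisfies}\qquad\|F\|_1\ge c. \tag{16}
$$

*Proof.* See Appendix D. ∎

Let $\mathcal I=\mathcal W\times[d]$. Define linear maps $a:\mathbb R^D\to\mathbb R^{\mathcal I}$ and $\Phi:\mathbb R^{\mathcal I}\to\mathbb R^d$ by $(a\xi)_{m,j}=a_{m,j}\cdot\xi$ and $(\Phi\delta)_j=\sum_m\delta_{m,j}$. They satisfy

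$$
\|a\xi\|_1\le dn\|\xi\|,\qquad\|\Phi\delta\|\le\|\delta\|_1. \tag{17}
$$

The next lemma shows that accurate estimation forces many vectors $a\xi$ to lie close to integer vectors.

**Lemma 3.** *We have $\rho\le CR$. Moreover, let $0<\eta\le1$ and $K\ge K_0(\eta)$. For every $\|\omega\|\le\rho$ there are $\xi\in\mathbb R^D$ and $z\in\mathbb Z^{\mathcal I}$ with*

$$
\|\xi\|\le R^{1+\eta},\qquad\|a\xi-z\|\le R^\eta,\qquad\|\Phi(a\xi-z)-\omega\|\le R^\eta,\qquad\|z\|_1\le CR^2. \tag{18}
$$

*Proof.* See Appendix E. ∎

The inequality $\rho\le CR$ gives $\mathcal E+1/M\ge c/K$ for every $D$. This proves the lower bound in (11), and also that in (12) for $K<K_0(\eta)$. Assume now that $q=d-D>0$ and $K\ge K_0(\eta)$.

We next confine the integer vectors to a lattice of bounded rank. Let $b=\lceil R^\eta\rceil$, and let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis of $\mathbb R^d$. Apply (18) to each $\omega=b^i\mathbf e_j$ with $i\ge0$ and $b^i\le\rho$. Since $\rho\le CR$, this gives at most $C$ pairs $(\xi,z)$. Let $\Lambda\subseteq\mathbb Z^{\mathcal I}$ be the lattice generated by their vectors $z$.

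Put $\lambda=CR^{2\eta}$ with $C$ large. Call $(\xi,z)$ *admissible* if

$$z\in\Lambda,\qquad\|\xi\|\le\lambda R,\qquad\|a\xi-z\|\le\lambda.$$

The generating pairs are admissible. Given $\|\omega\|\le\rho$, round its coordinates toward zero and expand them in base $b$. The corresponding integer combination of the generating pairs has coefficients of absolute value less than $b$. By the triangle inequality,

$$
\text{every }\|\omega\|\le\rho\text{ has an admissible pair with }\|\Phi(a\xi-z)-\omega\|\le\lambda. \tag{19}
$$

**Lemma 4.** *There is an eventually constant sequence $1=V_0\le V_1\le\cdots$ such that, for every integer $j\ge0$,*

$$
\rho^qV_j^2\le C\lambda^{d+j}(R/\rho)^{\min\{j,D\}}V_{j+q}, \tag{20}
$$

*with $C$ independent of $j$.*

*Proof.* See Appendix F. ∎

Take logarithms in (20) at $j=iq$, multiply by $2^{-i-1}$, and sum over $i\ge0$. The terms involving $V$ add up to $\sum_{i\ge1}2^{-i}\log V_{iq}$ on both sides, and so they cancel. Using $\sum_i2^{-i-1}=\sum_ii2^{-i-1}=1$ and the definition of $u$, we obtain

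$$q\log\rho\le\log C+(d+q)\log\lambda+qu\log(R/\rho).$$

Thus $\rho^{1+u}\le C\lambda^{2d}R^u$, and so $\rho\le CR^{\beta+4d\eta}$. Equivalently, $\mathcal E+1/M\ge cK^{-\beta-4d\eta}$. As $\eta$ is arbitrary, the lower bound in (12) follows. ∎

## Appendix D: Proof of Lemma 2

Draw $p$ from $\chi$, and set $v_m=\mathbf e_{J_m}$ with $\mathbf e_0=0$. Then $\mathbb E\|\bar v-p\|^2\le1/M$. A scheme with worst-case error at most $\mathcal E+1/(2M)$ therefore has $\mathbb E\|\hat v-p\|^2\le\varepsilon^2$. Fix a value of $U$ for which this still holds. Since $\cos x\ge1-x^2/2$,

$$
\mathbb E\cos\big(2\pi\omega\cdot(\hat v-p)\big)\ge\tfrac12\qquad\text{for }\|\omega\|\le\rho. \tag{21}
$$

*Separating the dominant devices.* Let $B_{m,j}=\Psi(x_m(\mathbf e_j))$, $B_m=\sum_{j=0}^dB_{m,j}$ and $\epsilon_0=1/(1024d^2n)$. Choose weights $w\in(0,1]^M$ to maximize

$$\epsilon_0\sum_m\log w_m-\log\det S,\qquad S=\sigma^2I+\sum_mw_mB_m.$$

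A maximizer exists because the objective tends to $-\infty$ when any weight tends to zero. Write $\tilde B=S^{-1/2}BS^{-1/2}$ for $B\in\mathbb H$. The first-order conditions give

$$w_m\operatorname{tr}\tilde B_m\le\epsilon_0,\qquad\text{with equality if }w_m<1.$$

Also, $\sum_mw_m\operatorname{tr}\tilde B_m\le\operatorname{tr}\tilde S=n$. Hence at most $n/\epsilon_0$ devices lie outside $\mathcal W=\{m:w_m=1\}$. For $m\in\mathcal W$, put $a_{m,j}=\tilde B_{m,j}-\tilde B_{m,0}$. The Frobenius norm of a positive semidefinite matrix is at most its trace, so

$$\sum_{m,j}\|a_{m,j}\|\le d\sum_{m\in\mathcal W}\operatorname{tr}\tilde B_m\le dn.$$

*Bounding the covariance from below.* We have

$$\tilde\Sigma\succeq X:=\sigma^2S^{-1}+\sum_{m=1}^Mw_m\tilde B_{m,J_m}.$$

Every label has probability at least $1/(4d)$, so $\mathbb E[X\mid p]\succeq I/(4d)$. By conditional independence,

$$\mathbb E\big\|X-\mathbb E[X\mid p]\big\|^2\le\sum_m(w_m\operatorname{tr}\tilde B_m)^2\le\epsilon_0n.$$

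Chebyshev's inequality shows that $\tilde\Sigma\succeq I/(8d)$ with probability at least $15/16$.

*Simulating the channel.* From $Y$ and the labels outside $\mathcal W$, one can compute $\Sigma'=S^{1/2}(\tilde\Sigma+Z/R)S^{1/2}$. If $\Sigma'$ is positive definite, draw $K$ samples from $\mathcal{CN}(0,\Sigma')$ and apply the decoder. Otherwise output zero. Call the result $\hat v'$.

When $\tilde\Sigma\succeq I/(8d)$, the matrix $\Delta=\tilde\Sigma^{-1/2}(Z/R)\tilde\Sigma^{-1/2}$ has $\|\Delta\|\le8d/R=1/(16\sqrt K)$. Given the labels and $Z$, the relative entropy of the simulated samples with respect to the true samples is then

$$K\big(\operatorname{tr}\Delta-\log\det(I+\Delta)\big)\le K\|\Delta\|^2\le1/256.$$

By Pinsker's inequality, the laws of $(p,\hat v)$ and $(p,\hat v')$ are within total variation distance $1/16+1/16$. Thus (21) gives

$$\big|\mathbb E e^{2\pi\mathrm i\,\omega\cdot(\hat v'-p)}\big|\ge1/4.$$

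Given $p$, each configuration of the labels outside $\mathcal W$ has probability $Q(p)$, a monomial of degree at most $n/\epsilon_0$. The output $\hat v'$ depends on $p$ only through this configuration and $Y$. The last expectation is therefore bounded in modulus by the sum of $\|F\|_1$ over the configurations. There are at most $(d+1)^{n/\epsilon_0}$ of them, so one satisfies (16). ∎

## Appendix E: Proof of Lemma 3

Let $g_R$ be the density of $Z/R$. The derivative $\partial f_p/\partial p_1$ is a sum over $m\in\mathcal W$ of the functions $g_R(\cdot-a_{m,1})-g_R$, each convolved with a probability measure. Its $L^1$ norm is thus at most $CR\sum_m\|a_{m,1}\|\le CR$. Taking $\omega=\rho\mathbf e_1$ in (16) and integrating by parts in $p_1$ gives $c\le CR/\rho$. This is the first claim.

Now fix $\|\omega\|\le\rho$ and the corresponding $F$. For $\xi\in\mathbb R^D$, let $z$ be a nearest integer vector to $a\xi$. Write $\delta=a\xi-z$ and $\delta_m=(\delta_{m,j})_{j\in[d]}\in[-\frac12,\frac12]^d$. With the convention $\hat F(\xi)=\int F(y)e^{2\pi\mathrm i\,\xi\cdot y}dy$, we have

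$$\hat F(\xi)=\hat g(\xi/R)\int\chi(p)Q(p)\,e^{2\pi\mathrm i(\Phi\delta-\omega)\cdot p}\prod_{m\in\mathcal W}\varphi(p,\delta_m)\,dp,$$

where

$$\varphi(p,t)=e^{-2\pi\mathrm i\,p\cdot t}\Big(p_0+\sum_{j=1}^dp_je^{2\pi\mathrm it_j}\Big).$$

For $p$ in the support of $\chi$ and $t\in[-\frac12,\frac12]^d$,

$$|\varphi(p,t)|^2\le1-2p_0\sum_{j=1}^dp_j(1-\cos2\pi t_j)\le e^{-c\|t\|^2}.$$

Moreover, $\varphi(p,0)=1$ and $\nabla_t\varphi(p,0)=0$ for all $p$. By Taylor's theorem, every derivative of $\varphi$ in $p$ of positive order is $O(\|t\|^2)$.

Differentiate the product at most $A$ times in $p$. Each term in Leibniz's rule has at most $A$ differentiated factors. Since each $\|\delta_m\|$ is bounded, the remaining factors contribute at most $C_Ae^{-c\|\delta\|^2}$. Summing over the choices of differentiated factors bounds the derivative by

$$C_A(1+\|\delta\|^2)^Ae^{-c\|\delta\|^2},$$

uniformly in $M$. Integration by parts in $p$ and the rapid decay of $\hat g$ now give, for every $A$,

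$$
|\hat F(\xi)|\le C_A\Big[(1+\|\xi\|/R)(1+\|\delta\|)(1+\|\Phi\delta-\omega\|)\Big]^{-A}. \tag{22}
$$

Suppose that the bracket in (22) exceeds $R^\eta$ for every $\xi$. The function $F$ is supported in the ball of radius $dn+1$. Fourier inversion therefore yields, for $A>D+1$,

$$\|F\|_1\le C\|\hat F\|_1\le C_AR^{-\eta(A-D-1)}\int(1+\|\xi\|/R)^{-D-1}d\xi\le C_AR^{D-\eta(A-D-1)}.$$

For a large fixed $A$ and $K\ge K_0(\eta)$, this contradicts (16). Hence some $\xi$ satisfies the first three inequalities in (18). Finally, a nearest integer to a real number $x$ has absolute value at most $2|x|$. By (17), $\|z\|_1\le2\|a\xi\|_1\le CR^2$. ∎

## Appendix F: Proof of Lemma 4

*Coordinates on the lattice.* Let $r\le C$ be the rank of $\Lambda$. We use the following standard form of basis reduction. In any normed space, a rank-$r$ lattice generated by vectors of norm at most $B$ has a basis $z_1,\dots,z_r$ of norms at most $C_rB$, such that

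$$\Big\|\sum_it_iz_i\Big\|\ge c_r\sum_i|t_i|\,\|z_i\|\qquad\text{for all real }t_i.$$

The Euclidean case follows from [21, Propositions 1.6 and 1.12], and John's theorem gives the general case.

Apply this to the $\ell_1$ norm. Write $N_i=\|z_i\|_1$, and order the basis so that

$$CR^2\ge N_1\ge\dots\ge N_r\ge1.$$

These numbers play the role of the counter sizes in Section III-B. Set $N_i=1$ for $i>r$, and define $V_j=\prod_{i\le j}\sqrt{N_i}$.

Let $\mathcal I_i$ be the union of the supports of $z_i,\dots,z_r$. These vectors have integer entries, so $|\mathcal I_i|\le rN_i$. On their span, the functional $\sum_{l\ge i}t_lz_l\mapsto N_it_i$ has norm at most $C$ with respect to $\ell_1$. Extend it to $\mathbb R^{\mathcal I_i}$ by the Hahn–Banach theorem, and let it ignore the other coordinates. The resulting functional $\psi_i$ satisfies

$$
|\psi_i(\delta)|\le C\|\delta\|_1,\qquad|\psi_i(\delta)|\le C\sqrt{N_i}\,\|\delta\|, \tag{23}
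$$

where the second bound is the Cauchy–Schwarz inequality on $\mathcal I_i$.

The matrix $(\psi_i(z_l)/N_l)_{i,l}$ has bounded entries, unit diagonal, and zeros for $l>i$. Its inverse is therefore bounded. Thus the restriction of $\psi=(\psi_1,\dots,\psi_r)$ to the span of $\Lambda$ has an inverse $\Theta$ with $\|\Theta y\|_1\le C\|y\|$. By (17) and (23), the maps

$$G=\psi a,\qquad H=\Phi\Theta,\qquad A=\Phi a-HG$$

have operator norms at most $C$. For an admissible pair, put $y=\psi(a\xi-z)$. Since $z=\Theta\psi z$,

$$
\Phi(a\xi-z)=A\xi+Hy,\qquad\psi z=G\xi-y,\qquad|y_i|\le C\lambda\sqrt{N_i}. \tag{24}
$$

*A convex body.* Fix $0\le j\le r$, and let $j'=\min\{j,D\}$. The subscript $\le j$ denotes the first $j$ coordinates. By triangularity, $\Gamma=\psi_{\le j}(\Lambda)$ is a lattice in $\mathbb R^j$ with determinant $N_1\cdots N_j=V_j^2$.

Choose a subspace $\mathcal N\subseteq\ker G_{\le j}$ of dimension $D-j'$. Let $\Pi$ be the orthogonal projection of $\mathbb R^d$ onto a subspace of dimension $q+j'$ that is orthogonal to $A\mathcal N$. Let $\mathcal K\subset\operatorname{range}(\Pi)\times\mathbb R^j$ consist of the points

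$$\big(\Pi(A\xi+Hy+o),\ G_{\le j}\xi-y_{\le j}\big)$$

for all real $\xi,y,o$ with $\|\xi\|\le\lambda R$, $|y_i|\le C\lambda\sqrt{N_i}$ and $\|o\|\le\lambda$. This is a symmetric convex set in dimension $q+j'+j\le d+j$. We bound its volume from both sides.

*Upper bound.* The component of $\xi$ in $\mathcal N$ has no effect. Hence $\mathcal K$ lies in a Minkowski sum of

- $j'$ segments of length at most $C\lambda R$,
- one segment of length at most $C\lambda\sqrt{N_i}$ for each $i\in[r]$, and
- $d$ segments of length at most $C\lambda$.

The volume of such a sum is the sum of the absolute determinants formed from $q+j'+j$ of its segments. We apply Hadamard's inequality to each determinant and use $1\le\sqrt{N_r}\le\dots\le\sqrt{N_1}\le CR$. This gives

$$
\operatorname{vol}\mathcal K\le C\lambda^{d+j}R^{j'}V_{j+q}. \tag{25}
$$

*Lower bound.* For $\zeta\in\Gamma$, let $\mathcal K_\zeta=\{\omega:(\omega,\zeta)\in\mathcal K\}$. By (19) and (24), these slices cover the ball of radius $\rho$ in the range of $\Pi$. Therefore

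$$\sum_{\zeta\in\Gamma}\operatorname{vol}\mathcal K_\zeta\ge c\rho^{q+j'}.$$

The generators of $\Lambda$ belong to admissible pairs. Thus $\mathcal K$ contains points $k_1,\dots,k_j$ whose second components $\zeta_1,\dots,\zeta_j$ are linearly independent elements of $\Gamma$. The parallelepiped $\sum_i[0,1)\zeta_i$ contains a measurable fundamental domain $\mathcal F$ of $\Gamma$. Let $\mathcal F'\subseteq j\mathcal K$ be the image of $\mathcal F$ under the linear map $\zeta_i\mapsto k_i$.

The sets $(\mathcal K_\zeta\times\{\zeta\})+\mathcal F'$ lie in $(j+1)\mathcal K$. They are disjoint, because their second components lie in the disjoint sets $\zeta+\mathcal F$. By Fubini's theorem, each has volume $V_j^2\operatorname{vol}\mathcal K_\zeta$. Since $j\le r\le C$, it follows that

$$
\operatorname{vol}\mathcal K\ge c\rho^{q+j'}V_j^2. \tag{26}
$$

For $j=0$, this is immediate from the covering property.

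Combining (25) and (26) proves (20) for $j\le r$. For $j>r$ we have $V_j=V_{j+q}=V_r$. In that range, (20) follows from the case $j=r$, because $\lambda\ge1$, $R/\rho\ge c$, and the exponent of $R/\rho$ increases by at most $D$. ∎

## References

[1] M. M. Amiri, T. M. Duman, D. Gündüz, S. R. Kulkarni, and H. V. Poor, "Blind federated edge learning," *IEEE Trans. Wireless Commun.*, 2021. Numbering refers to arXiv:2010.10030.

[2] X. Wei, C. Shen, J. Yang, and H. V. Poor, "Random orthogonalization for federated learning in massive MIMO systems," arXiv:2210.09881.

[3] S. Razavikia, J. M. B. da Silva Júnior, and C. Fischione, "Blind federated learning via over-the-air q-QAM," arXiv:2311.04253.

[4] L. Qiao *et al.*, "MD-AirComp+: Adaptive quantization for blind massive digital over-the-air computation," arXiv:2602.18332.

[5] M. Goldenbaum and S. Stańczak, "On the channel estimation effort for analog computation over wireless multiple-access channels," *IEEE Wireless Commun. Lett.*, 2014.

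[6] H. Wen, N. Michelusi, O. Simeone, and H. Xing, "NCAirFL: CSI-free over-the-air federated learning based on non-coherent detection," arXiv:2411.13000.

[7] M. Dahl, Z. Chen, and E. G. Larsson, "A unified framework for unbiased non-coherent over-the-air computation," arXiv:2605.28453.

[8] E. Becirovic, Z. Chen, and E. G. Larsson, "Optimal MIMO combining for blind federated edge learning with gradient sparsification," in *Proc. IEEE SPAWC*, 2022.

[9] A. M. Elshazly and A. Arafa, "Age-aware edge-blind federated learning via over-the-air aggregation," arXiv:2602.02469.

[10] N. Mital and D. Gündüz, "Bandwidth expansion for over-the-air computation with one-sided CSI," in *Proc. IEEE ISIT*, 2022.

[11] C.-Z. Lee, L. P. Barnes, and A. Özgür, "Over-the-air statistical estimation," *IEEE J. Sel. Areas Commun.*, 2022.

[12] S. Razavikia, "It takes two moments: Rigidity and limits of continuous encoders for over-the-air computation," arXiv:2610.21536.

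[13] A. Fengler, S. Haghighatshoar, P. Jung, and G. Caire, "Non-Bayesian activity detection, large-scale fading coefficient estimation, and unsourced random access with a massive MIMO receiver," *IEEE Trans. Inf. Theory*, 2021.

[14] A. T. Suresh, F. X. Yu, S. Kumar, and H. B. McMahan, "Distributed mean estimation with limited communication," in *Proc. ICML*, 2017.

[15] G. Mergen and L. Tong, "Type based estimation over multiaccess channels," *IEEE Trans. Signal Process.*, 2006.

[16] Y. Kochman and R. Zamir, "Joint Wyner–Ziv/dirty-paper coding by modulo-lattice modulation," *IEEE Trans. Inf. Theory*, 2009.

[17] A. S. Motahari, S. Oveis-Gharan, M.-A. Maddah-Ali, and A. K. Khandani, "Real interference alignment: Exploiting the potential of single antenna systems," *IEEE Trans. Inf. Theory*, 2014.

[18] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," in *Proc. ITCS*, 2015.

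[19] G. Halász, "Estimates for the concentration function of combinatorial number theory and probability," *Period. Math. Hungar.*, 1977.

[20] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 1963.

[21] A. K. Lenstra, H. W. Lenstra, Jr., and L. Lovász, "Factoring polynomials with rational coefficients," *Math. Ann.*, 1982.
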